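# Extrapolation without Labels: An Exact Criterion for Analytic Feature–Specification Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In structural extrapolated data generation, features produce binary specifications, and a selection rule keeps some combinations of specifications out of the training set. Existing guarantees for this model use data annotated with the specifications. We ask what can be generated when no specification is ever observed.

We study analytic models in which parent sets are not nested and the specification mechanisms are more complex than the feature density and the decoder, in a sense that holds for generic mechanisms. The features may be observed, or hidden behind an unknown analytic neural-network embedding. We prove that the sparsest model fitting the unlabeled distribution has the correct number of specifications and the correct graph. For mechanisms that approach both 0 and 1, we give a linear-independence condition on the selection rule. It is necessary and sufficient for the distributions of all combinations, seen and unseen, to be identifiable up to relabeling in every such model. If selection is known to be deterministic, the requirement of approaching 0 and 1 can be dropped for all but an exponentially small fraction of training supports. For observed independent discrete features and a known bounded-degree graph, a spectral algorithm learns all these distributions in polynomial time under rank and calibration conditions.

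## 1 Introduction

A creative generator should be able to produce combinations of concepts that its training data lack. Zhang et al. [1] give a structural account of this task, called SEDGE. Features $\mathbf X$ generate conditionally independent specifications $\mathbf Z$, and a selection variable $S$, which depends on $\mathbf Z$, decides which examples are recorded. They identify the distribution of a novel combination when specifications share no features. For shared features they give a non-identifiability result and an approximation.

That theory, like the affine-hull theorems for compositional generalization [2, 3], starts from annotated data. Someone has already decided what the concepts are and which examples show them. In design and scientific discovery this is often the hard part: we have a collection of objects, but not the properties according to which it was filtered. Can a learner discover the specifications, determine which combinations are missing, and generate them, from one unlabeled distribution?

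We show that it can, and that selection supplies the information. Without selection, hidden specifications leave no trace, because they are effects of the features. With selection, the feature density is multiplied by a multilinear polynomial in the specification mechanisms. We determine when this product can be taken apart.

Our contributions are the following. The first three concern analytic models with non-nested parent sets, a simple population and decoder, and indivisible mechanisms (Assumptions 1–3). They hold for both observed and latent features.

1) The sparsest model fitting the unlabeled distribution has the true number of specifications and the true graph (Theorem 1).

2) For mechanisms that approach 0 and 1, we characterize exactly the graphs and selection rules for which all $2^n$ conditional distributions are always identifiable (Theorem 2). For example, with $n\ge3$ specifications, unlabeled data showing at most one concept at a time determine every combination, however heavily features are shared.

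3) When selection is known to be deterministic, almost every training support gives full identifiability without that calibration assumption (Theorem 3).

4) For observed independent discrete features and a known bounded-degree graph, we give a polynomial-time estimator under rank and calibration conditions (Theorem 4).

Related work is discussed in Appendix A, and all proofs are in Appendix B.

## 2 Initial Thoughts

Suppose an archive contains penguins ($Z_1=1$) and deserts ($Z_2=1$), but has discarded every image with both. Let $f_i(\mathbf x)=P(Z_i=1\mid \mathbf x)$. The archive has density proportional to

$$p(\mathbf x)-p(\mathbf x)f_1(\mathbf x)f_2(\mathbf x).$$

The subtracted term is, up to normalization, the distribution we want to generate. If the two terms have different structure, we can hope to separate them without any labels.

There is also an obstacle. If both mechanisms read the feature $x_2$, we can multiply $f_1$ and divide $f_2$ by a function of $x_2$ without changing the archive. The polynomial $1-t_1t_2$ has a continuous symmetry, and the shared feature lets us apply a different amount of it at different points. Our main result says that, under our assumptions, such symmetries are the only obstruction.

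## 3 Structural Extrapolation without Labels

### 3.1 Formulation

A *model* has four parts.

- Features $\mathbf X\in\mathbb R^d$ have a positive analytic density $p$.
- Binary specifications $Z_1,\dots,Z_n$ are independent given $\mathbf X$. Specification $i$ has a parent set $V_i\subseteq[d]$ and an analytic *mechanism* $f_i(\mathbf x_{V_i})=P(Z_i=1\mid\mathbf x)$.
- Selection follows a *rule* $s(\mathbf z)=P(S=1\mid \mathbf x,\mathbf z)$, with $\pi:=P(S=1)>0$. A combination $\mathbf z$ is *missing* if $s(\mathbf z)=0$.
- The observation is $\mathbf Y=g(\mathbf X)$, where the decoder $g:\mathbb R^d\to\mathbb R^D$ is an analytic embedding with closed image.

The learner sees only the *training law*, that of $\mathbf Y$ given $S=1$. Define the *selection polynomial*

$$F(t)=\sum_{\mathbf z}s(\mathbf z)\prod_i t_i^{z_i}(1-t_i)^{1-z_i}.$$

The selected features then have density

$$p^{\mathcal D}=p\,F(f_1,\dots,f_n)/\pi. \tag{1}$$

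As in [1], there are two settings: the features are either *given* or *latent*. Fix an integer $k\ge2$.

**Assumption 1 (Structure).** Every parent set has at least $k$ elements, $V_i\not\subseteq V_l$ for $i\neq l$, and $s$ depends on each of its coordinates.

**Assumption 2 (Simple population and decoder).**

- *Given features:* $g$ is the identity, and $p$ is a rational expression in finitely many analytic functions, each of fewer than $k$ features.
- *Latent features:* the partial derivatives of $p$ and $g$ of order at most $r$ generate a field of transcendence degree $O(r^{k-1})$ over $\mathbb R$.

With $k=2$, the first version covers independent features with arbitrary analytic marginals, and finite mixtures of these. The second also covers Gaussian mixtures and every decoder computed by a finite network with analytic activations, of unknown size.

**Assumption 3 (Indivisible mechanisms).**

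- *Given features:* no $f_i$ is a rational expression in finitely many analytic functions of proper subsets of its parents.
- *Latent features:* for each $i$, the derivatives $\partial^\alpha f_i$, $\alpha\in\mathbb N^{V_i}$, are algebraically independent over $\mathbb R$. That is, $f_i$ satisfies no algebraic differential equation.

**Assumption 4 (Calibration).** For each $i$, $\inf f_i=0$ and $\sup f_i=1$.

Assumptions 3 and 4 hold almost surely, in both settings, if the logit of each $f_i$ is a Gaussian process with squared-exponential kernel. With given features they also hold for explicit mechanisms such as $e^{-(x_1-x_2)^2}$. Appendix C verifies these examples.

A single specification equal to $S$ always explains the data, so some preference for sparsity is needed. Let $n_m$ count the specifications with exactly $m$ parents. A second model is *at least as sparse* if $n'_m=n_m$ for all $m$, or if $n'_m<n_m$ at the largest $m$ where the counts differ.

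**Definition 1.** A *competitor* of a model is any model that has the same training law, satisfies Assumption 2 in the same setting with the same $k$, and is at least as sparse.

A competitor chooses its own number of specifications, graph, rule and mechanisms. It need not satisfy Assumptions 1 or 3.

**Notations.** Primes refer to a competitor. We write $F_i=\partial F/\partial t_i$, $\partial_j=\partial/\partial x_j$, and $\mathrm{ch}(j)=\{i:j\in V_i\}$. A *relabeling* permutes the specifications and replaces some $Z_i$ by $1-Z_i$. Unlabeled data cannot detect a relabeling.

### 3.2 Extrapolation with Two Specifications

We begin with the shared-feature graph of [1], where $V_1=\{1,2\}$ and $V_2=\{2,3\}$. Here the missing distribution has a closed form.

**Proposition 1.** *Suppose the features are given and independent, Assumption 3 holds, $s(1,1)=0$, and $s=1$ elsewhere. Then $p^{\mathcal D}$ determines the population marginals $p_1$ and $p_3$. With $u=p^{\mathcal D}/(p_1p_3)$, we have almost everywhere*

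$$p(\mathbf x\mid Z_1=1,Z_2=1)\;\propto\;-\,p_1(x_1)\,p_3(x_3)\,\frac{\partial_1u\;\partial_3u}{\partial_1\partial_3u}.$$

This does not contradict Proposition 2 of [1], which is a worst-case statement over mechanisms and rules. Notice also that the symmetry of Section 2 changes the distributions of the *seen* combinations. In this example the combination that never occurs is the one that the data pin down.

### 3.3 Extrapolation with Multiple Specifications

#### 3.3.1 Recovering the Specifications and the Graph

**Theorem 1.** *Let a model satisfy Assumptions 1–3, and take any competitor. Then $\psi=g'^{-1}\circ g$ is an analytic diffeomorphism of $\mathbb R^d$. After renumbering the competitor's specifications and features, the following hold.*

*(a) We have $n'=n$ and $V_i'=V_i$, and $\psi_{V_i}(\mathbf x)$ and $\mathbf x_{V_i}$ are functions of each other.*

*(b) There are ratios of analytic functions $a_i\not\equiv0$ and $b_i$, depending only on $\mathbf x_{V_i}$, such that*

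$$f_i'\circ\psi=a_if_i+b_i,\qquad F'(a_1t_1+b_1,\dots,a_nt_n+b_n)=w\,F(t)\quad\text{for all }t. \tag{2}$$

*Here $w=\pi'p/(\pi\tilde p)$, and $\tilde p=(p'\circ\psi)\,|\det D\psi|$ is the competitor's population density in the true coordinates.*

Of any two models, one is at least as sparse as the other. So by (a), two models that satisfy Assumptions 1–3 and have the same training law are competitors of each other. Part (a) also identifies a latent feature $X_j$, up to an invertible map, whenever the parent sets containing $j$ intersect in $\{j\}$.

#### 3.3.2 Identifiable and Non-Identifiable Cases

Equation (2) reduces extrapolation to a question about one polynomial.

**Definition 2.** The rule $s$ is *locally rigid* for the graph if, for every feature $j$, the $2|\mathrm{ch}(j)|+1$ polynomials

$$F,\qquad F_i,\quad t_iF_i\qquad(i\in\mathrm{ch}(j))$$

are linearly independent.

**Theorem 2.** *Fix a graph and a rule satisfying Assumption 1, in either setting.*

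*(a) Suppose $s$ is locally rigid, and let a model with this graph and rule satisfy Assumptions 2–4. Then every competitor satisfying Assumption 4 has, up to relabeling, the same population law of $(\mathbf Y,\mathbf Z)$ and a proportional rule. In particular, the set of missing combinations and all $2^n$ distributions $p(\mathbf Y\mid\mathbf Z=\mathbf z)$ are identifiable.*

*(b) Suppose $s$ is not locally rigid. Then there are two models with this graph and rule that satisfy Assumptions 2–4 and have the same training law, but whose families $p(\mathbf Y\mid\mathbf Z=\cdot)$ differ under every relabeling. Both have independent features and the identity decoder.*

For the rule of Proposition 1, the criterion holds exactly when the two specifications share no feature, which mirrors the dichotomy in [1]. With more specifications, sharing need not matter.

**Corollary 1.** *The following deterministic rules are locally rigid for every graph.*

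*(a) Keep an example if and only if at most $m$ specifications equal 1, where $1\le m\le n-2$.*

*(b) Keep an example if and only if no two conflicting specifications equal 1, where the conflict graph has minimum degree at least 2 and no cycle of length 3 or 4.*

#### 3.3.3 Deterministic Selection

Call a rule *deterministic* if it is the indicator of a training support $A\subseteq\{0,1\}^n$. Knowing that the rule has this form can replace Assumption 4.

**Theorem 3.** *Let a model with a deterministic rule satisfy Assumptions 1–3, and consider only competitors with deterministic rules.*

*(a) Suppose $n\ge2$ and exactly one combination is missing. Every competitor with exactly one missing combination assigns it the same probability and the same distribution of $\mathbf Y$.*

*(b) There is a family of supports, independent of the graph and containing a fraction $1-O(n^22^{-n/2})$ of all subsets of $\{0,1\}^n$, with the following property. If $A$ is in the family, every competitor has the same support and the same population law of $(\mathbf Y,\mathbf Z)$, up to relabeling.*

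**Overview of the theory.** Indivisibility determines the graph, and determines each mechanism up to an affine map that may vary with its parents. Local rigidity makes these maps constant. Calibration then reduces them to relabelings. For a typical deterministic rule, the requirement that $s'$ take only the values 0 and 1 does the work of both later steps.

## 4 Model Estimation and Data Generation

We now give a finite-sample result that does not use analyticity. Let the features be observed and independent, with positive marginals $p_j$ on $[q]$. The graph is known and satisfies Assumption 1, with $|V_i|\le K$ and $|\mathrm{ch}(j)|\le\Delta$. Each mechanism is a table with minimum 0 and maximum 1. The rule is unknown, and we never estimate its $2^n$ values.

Let $B_j=\bigcup_{i\in\mathrm{ch}(j)}V_i\setminus\{j\}$. For $b\in[q]^{B_j}$, define

$$E_{j,b}=\operatorname{span}\Big\{p_j(\cdot)\prod_{i\in I}f_i(\cdot,b): I\subseteq\mathrm{ch}(j)\Big\}\subseteq\mathbb R^q,$$

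and let $\Pi_{j,b}$ be the orthogonal projection onto $E_{j,b}^\perp$. For a set $R$ of features outside $B_j\cup\{j\}$, let $M_{j,b,R}$ be the matrix with rows $x_j$, columns $\mathbf x_R$ and entries $p^{\mathcal D}(x_j,b,\mathbf x_R)$.

**Assumption 5 (Visibility).** For every $j$ and $b$, there is a set $R$ of size at most $r$ such that $M_{j,b,R}$ has $2^{|\mathrm{ch}(j)|}$ singular values of size at least $\tau>0$.

The estimator solves two linear systems, with unknowns $u\in\mathbb R^q$ and $h:[q]^{V_i}\to\mathbb R$:

$$\Pi_{j,b}\,u=0\quad\text{for all }b, \tag{3}$$

$$\Pi_{j,b}\big(p_j(\cdot)\,h(\cdot,b)\big)=0\quad\text{for all }j\in V_i\text{ and all }b. \tag{4}$$

Let $\gamma>0$ be a known lower bound on the nonzero singular values of these systems and on the nonzero entries of all $p_j$, $f_i$ and $1-f_i$. These quantities do not depend on the rule.

**Algorithm.**

1. For each $(j,b)$, choose $R$ of size at most $r$ to maximize the $2^{|\mathrm{ch}(j)|}$-th singular value of the empirical matrix $\hat M_{j,b,R}$. Estimate $E_{j,b}$ by the leading left singular subspace of that dimension.
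2. Let $\hat p_j$ be the least right singular vector of the estimated system (3), scaled to have sum 1.
3. Take the least right singular vector of the estimated system (4) among tables with sum 0. Rescale it affinely to have minimum 0 and maximum 1. Round entries within $\gamma/2$ of 0 or 1, and call the result $\hat f_i$.
4. Output $\hat p(\mathbf x\mid\mathbf z)\propto\prod_j\hat p_j\prod_i\hat f_i^{\,z_i}(1-\hat f_i)^{1-z_i}$ in factored form.

**Theorem 4.** *Fix $q,K,\Delta,r$ with $q\ge2^{\Delta+1}$.*

*(a) For Lebesgue-almost every collection of tables, rescaled to have minimum 0 and maximum 1, the solution spaces of (3) and (4) are $\mathbb Rp_j$ and $\operatorname{span}\{1,f_i\}$.*

*(b) Suppose the solution spaces are as in (a) and Assumption 5 holds. Let $\varepsilon,\delta\in(0,1)$, and run the algorithm on*

$$N\ge \frac{C\,d^2\log(d/\delta)}{\tau^2\gamma^6\varepsilon^2}$$

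*independent unlabeled training examples, where $C=C(q,K,\Delta,r)$. It uses $O(Nd^{r+1})$ arithmetic operations and constant-size singular value decompositions. With probability at least $1-\delta$, after complementing some specifications, $\hat p(\cdot\mid\mathbf z)$ is within total variation $\varepsilon$ of $p(\cdot\mid\mathbf z)$ simultaneously for all $\mathbf z$ with $P(\mathbf Z=\mathbf z)>0$.*

Appendix C gives models in which $\tau$ and $\gamma$ do not depend on $d$, although only an exponentially small fraction of the combinations can occur in training.

## 5 Conclusion and Discussions

Selection makes combinations disappear, but it also makes hidden specifications detectable. Under our assumptions one unlabeled distribution determines the specification graph, and the local symmetries of the selection polynomial decide whether every combination can always be recovered.

**Limitations.** Theorems 1–3 concern exact population distributions and give no stability bounds. They exclude nested parent sets, and the latent setting excludes mechanisms that are themselves finite networks. In analytic models a missing combination has probability zero in training, but its observations have the same topological support as the training data. The recovered specifications carry no names.

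Theorem 4 requires a known graph, and Assumption 5 forces every pattern of the children of a single feature to occur in training. The algorithm returns a factored distribution, and sampling from it is a separate computational problem. We report no experiments.

# Appendices

## A Related Work

**Extrapolation.** The graphical model is due to Zhang et al. [1]. Their treatment of latent specifications still observes an invertible transform of $\mathbf Z$, such as a caption. The affine-hull criteria of [2, 3] and the locality theory of [4] also use attribute-conditioned distributions. Unsupervised extrapolation is known for decoders that are additive, or have restricted interactions, across disjoint latent slots [5, 6]. Our decoder needs no such structure, and our concepts may overlap.

**Selection.** Evans and Didelez [7] use structure in the population to undo selection on an observed variable. Kontonis et al. [8] learn Gaussians under unknown truncation, and Zheng et al. [9] identify selection structure in sequences. Kong et al. [10] identify continuous concepts in hierarchical selection models, with paired text as an auxiliary variable. None of these recovers unobserved binary specifications together with their missing combinations.

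**Identifiability without labels.** In [11, 12], hidden discrete variables are causes of the observations and are found through mixture structure. Our non-nesting assumption parallels their subset conditions. Symmetry breaking is used for piecewise affine decoders in [13]. Assumption 4 is the mutual irreducibility condition familiar from label noise [14].

**Techniques.** Counting derivatives to rule out superpositions goes back to Hilbert and Ostrowski [15], and Lemma 1 is a standard argument of Kolchin's type [16]. Lemma 2 combines Johnson's linearization [17] with the usual comparison of filtrations on modules over differential operators. The last step of Theorem 4(a) is an instance of parallel redrawing [19].

## B Main Proofs

### B.1 Proof of Proposition 1

By Assumption 3, neither $\partial_1f_1$ nor $\partial_3f_2$ vanishes identically. So for $x_2$ outside a discrete set, both $f_1(\cdot,x_2)$ and $f_2(x_2,\cdot)$ are nonconstant. Exactly for these $x_2$, the functions $p^{\mathcal D}(\cdot,x_2,x_3)$, $x_3\in\mathbb R$, span a plane, namely $\operatorname{span}\{p_1,\,p_1f_1(\cdot,x_2)\}$.

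If all these planes were equal, then $f_1=a(x_2)h(x_1)+b(x_2)$ for a nonconstant analytic $h$. Evaluating at two points where $h$ differs shows that $a$ and $b$ are analytic, which contradicts Assumption 3. So the planes intersect in $\mathbb Rp_1$, and this determines the density $p_1$. The same argument determines $p_3$.

Now $u=c(x_2)(1-f_1f_2)$ with $c=p_2/\pi$. Differentiation gives $\partial_1u\,\partial_3u/\partial_1\partial_3u=-cf_1f_2$ almost everywhere. Multiplying by $-p_1p_3$ gives $pf_1f_2/\pi$. ∎

### B.2 Three Algebraic Lemmas

Let $\mathcal F$ be the field of fractions of the real-analytic functions on $\mathbb R^d$. A function $f$ of $\mathbf x_V$ is *free* over a subfield if the $\partial^\alpha f$, $\alpha\in\mathbb N^V$, are algebraically independent over it.

**Lemma 1.** *Let $\Bbbk$ be $\mathbb Q$ or $\mathbb R$. Let $\Bbbk\subseteq\mathcal T_1\subseteq\mathcal T_2\subseteq\cdots$ be subfields of $\mathcal F$ with $\partial_j\mathcal T_r\subseteq\mathcal T_{r+1}$ and $\operatorname{trdeg}_\Bbbk\mathcal T_r=O(r^{|V|-1})$. If $f$ is free over $\Bbbk$, it is free over $\mathcal T=\bigcup_r\mathcal T_r$.*

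*Proof.* Order $\mathbb N^V$ by total degree and then lexicographically. If the claim fails, some $\partial^\beta f$ is algebraic over $\mathcal T_{r_0}(\partial^\alpha f:\alpha<\beta)$ for some $r_0$.

If $u$ is algebraic over a field $\mathcal E$, differentiating its minimal polynomial shows that $\partial_ju$ lies in the field generated by $u$, $\mathcal E$ and $\partial_j\mathcal E$. By induction, for every $\nu\in\mathbb N^V$, the function $\partial^{\beta+\nu}f$ is algebraic over $\mathcal T_{r_0+|\nu|}(\partial^\alpha f:\alpha<\beta+\nu)$.

Hence all derivatives of order at most $r$ are algebraic over the field generated by $\mathcal T_{r_0+r}$ and those $\partial^\alpha f$ with $|\alpha|\le r$ and $\alpha\notin\beta+\mathbb N^V$. This field has transcendence degree $O(r^{|V|-1})$ over $\Bbbk$. But the derivatives of order at most $r$ are $\binom{r+|V|}{|V|}$ algebraically independent elements, a contradiction for large $r$. ∎

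The next lemma is what handles an unknown decoder. A free function of $\mathbf x_V$ cannot be assembled from functions that are each constant along some direction that moves $\mathbf x_V$, even if they have many more arguments.

**Lemma 2.** *Let $\mathcal T\subseteq\mathcal F$ be a subfield closed under all $\partial_j$, and let $f(\mathbf x_V)$ be free over $\mathcal T$. For $l=1,\dots,m$, let $v_l=\sum_jv_{lj}\partial_j$ have coefficients in $\mathcal T$, with $v_{lj}\ne0$ for some $j\in V$. Let $u_l\in\mathcal F$ satisfy $v_lu_l=0$. Then $f\notin\mathcal T(u_1,\dots,u_m)$.*

*Proof.* We use the following standard facts about Kähler differentials [17]. There are an $\mathcal F$-vector space $\Omega$ and a derivation $\mathrm d:\mathcal F\to\Omega$ that vanishes on $\mathcal T$ and sends elements algebraically independent over $\mathcal T$ to linearly independent vectors. Moreover, $\Omega$ is a left module over the ring $\mathcal R$ of linear differential operators with coefficients in $\mathcal F$, and $\partial_j\,\mathrm du=\mathrm d(\partial_ju)$.

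Let $\mathcal R_r$ consist of the operators of order at most $r$. Put $U_r=\sum_l\mathcal R_r\,\mathrm du_l$, with $U_{-1}=0$. Suppose $f\in\mathcal T(u_1,\dots,u_m)$. Then $\mathrm df\in U_0$.

Since $v_{lj}\in\mathcal T$, we have $v_l\,\mathrm du_l=\mathrm d(v_lu_l)=0$. Let $P=v_1\cdots v_m$. For $Q\in\mathcal R_r$, moving $v_l$ to the right end of the product $PQ$ changes it by an operator of order at most $r+m-1$. Therefore

$$PU_r\subseteq U_{r+m-1}. \tag{5}$$

Let $H_r=U_r\cap\mathcal R\,\mathrm df$. The graded module $\bigoplus_rU_r/U_{r-1}$ is finitely generated over the polynomial ring $\mathcal F[\xi_1,\dots,\xi_d]$ of symbols. By Hilbert's basis theorem, so is its submodule $\bigoplus_rH_r/H_{r-1}$. Choose finitely many homogeneous generators, represented by elements $Q_a\,\mathrm df$, and let $c$ bound the orders of the $Q_a$. Modulo $H_{r-1}$, every element of $H_r$ lies in $\sum_a\mathcal R_rQ_a\,\mathrm df$. Induction on $r$ gives

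$$H_r\subseteq\mathcal R_{r+c}\,\mathrm df. \tag{6}$$

Set $e=c+1$. By (5) and (6), $P^e\,\mathrm df\in H_{e(m-1)}\subseteq\mathcal R_{em-1}\,\mathrm df$. So $\mathrm df$ is annihilated by an operator $\sum_\alpha\ell_\alpha\partial^\alpha$ with principal symbol $\prod_l(\sum_jv_{lj}\xi_j)^e$.

The vectors $\partial^\alpha\mathrm df=\mathrm d(\partial^\alpha f)$ vanish for $\alpha\notin\mathbb N^V$ and are linearly independent for $\alpha\in\mathbb N^V$. Thus $\ell_\alpha=0$ for all $\alpha\in\mathbb N^V$. This gives $\prod_l(\sum_{j\in V}v_{lj}\xi_j)^e=0$, although every factor is nonzero. ∎

**Lemma 3.** *Let $|V|\ge2$ and let $f(\mathbf x_V)$ be analytic.*

*(a) If the Taylor coefficients of $f$ at 0 are algebraically independent over $\mathbb Q$, then $f$ is free over $\mathbb R$.*

*(b) If $f$ is free over $\mathbb R$, so is $a(x_j)f+b(x_j)$, for $j\in V$ and analytic $a\not\equiv0$ and $b$.*

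*(c) If $f$ is free over $\mathbb R$, it satisfies both versions of Assumption 3.*

*Proof.* (a) Evaluation at 0 shows that $f$ is free over $\mathbb Q$. By Lemma 1 it is free over every finitely generated subfield of $\mathbb R$, hence over $\mathbb R$.

(b) By Lemma 1, $f$ is free over the field $\mathcal T$ generated over $\mathbb R$ by $a$, $b$ and their derivatives. The derivatives of order at most $r$ of $f$ and of $af+b$ are equal in number and generate the same field over $\mathcal T$.

(c) The derivatives of order at most $r$ of a rational expression in functions of proper subsets of $V$ lie in a field with $O(r^{|V|-1})$ generators over $\mathbb R$. Such an expression is therefore not free. ∎

### B.3 Proof of Theorem 1

**Step 1: common coordinates.** The density (1) is analytic and nonzero, so the training law has support $g(\mathbb R^d)$. The same holds for the competitor. The two embeddings thus have the same image, and $\psi$ is an analytic diffeomorphism. Write $\mathbf x'=\psi(\mathbf x)$ and $\tilde f_l=f_l'\circ\psi$. Equality of the training laws reads

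$$F'(\tilde f)=w\,F(f). \tag{7}$$

Let $\mathcal T_r$ be generated over $\mathbb R$ by the components of $\partial^\alpha p$, $\partial^\alpha g$, $(\partial^\alpha p')\circ\psi$ and $(\partial^\alpha g')\circ\psi$ for $|\alpha|\le r$. With $J=(Dg')\circ\psi$, we have $D\psi=(J^\top J)^{-1}J^\top Dg$, whose entries lie in $\mathcal T_1$. The chain rule gives $\partial_j\mathcal T_r\subseteq\mathcal T_{r+1}$. The field $\mathcal T=\bigcup_r\mathcal T_r$ contains $w$.

**Step 2: fields that omit one mechanism.** Let $\mathcal K_i$ be the field generated by $\mathcal T$ and all $u\in\mathcal F$ with $\partial_ju=0$ for some $j\in V_i$. It is closed under differentiation. For $l\ne i$, it contains every element of $\mathcal F$ depending only on $\mathbf x_{V_l}$, because $V_i\not\subseteq V_l$. We define a field $\mathcal L_i\supseteq\mathcal K_i$ with

$$f_i\notin\mathcal L_i. \tag{8}$$

*Given features.* Put $\mathcal L_i=\mathcal K_i$. If $\partial_ju=0$, then freezing $x_j$ at a value where the denominator is not identically zero writes $u$ as a ratio of analytic functions not involving $x_j$. By Assumption 2 and $|V_i|\ge k$, the elements of $\mathcal T$ are also rational in analytic functions that each omit a feature of $V_i$. So $f_i\in\mathcal K_i$ would give $Bf_i=A$, where $A$ and $B\not\equiv0$ are polynomials in such functions. Freezing the features outside $V_i$ at a point where $B$ stays nonzero contradicts Assumption 3.

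*Latent features.* Let $\mathcal L_i$ be generated by $\mathcal T$ and all $u\in\mathcal F$ annihilated by some vector field with coefficients in $\mathcal T$ and a nonzero component in $V_i$. Composition with $\psi$ preserves algebraic independence, so Assumption 2 for both models gives $\operatorname{trdeg}_{\mathbb R}\mathcal T_r=O(r^{k-1})$. Lemmas 1 and 2 now give (8).

Let $\mathcal K=\bigcap_i\mathcal K_i$. We claim that

$$\text{a multilinear polynomial }G\in\mathcal K[t]\text{ with }G(f)=0\text{ is zero.} \tag{9}$$

Write $G=G_0+t_iG_1$, where $G_0$ and $G_1$ do not involve $t_i$. Both $G_0(f)$ and $G_1(f)$ lie in $\mathcal K_i$, so (8) forces both to vanish. Induction on the number of variables proves (9).

**Step 3: each parent set is covered.** Fix $i$. We claim that $\mathbf x_{V_i}$ is a function of $\mathbf x'_{V'_l}$ for some $l$.

Suppose not. Then for every $l$ there is $m\notin V_l'$ such that the vector field $\partial/\partial x'_m$ has a nonzero component in $V_i$. This field is a column of $(D\psi)^{-1}$, so its coefficients lie in $\mathcal T$, and it annihilates $\tilde f_l$. With given features it is simply $\partial_m$, with $m\in V_i$. In both settings, all $\tilde f_l$ lie in $\mathcal L_i$, and by (7) so does $F(f)$.

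But $F(f)=A+F_i(f)f_i$ with $A,F_i(f)\in\mathcal K_i$. Since $s$ depends on $z_i$, we have $F_i\ne0$, and (9) gives $F_i(f)\neq0$. This contradicts (8).

**Step 4: matching the specifications.** Call $i$ and $l$ *partners* if $\mathbf x_{V_i}$ and $\mathbf x'_{V'_l}$ are functions of each other. We show by downward induction on $m$ that partners can be chosen to match the specifications with $m$ parents bijectively.

Let $|V_i|=m$ and take $l$ from Step 3. At each point, the span of $\{\nabla x_j:j\in V_i\}$ lies in that of $\{\nabla\psi_j:j\in V'_l\}$, so $|V_l'|\ge m$. If $|V_l'|>m$, then $l$ already has a partner, whose parent set would strictly contain $V_i$. This is excluded by Assumption 1.

So the two spans are equal, and $i$ and $l$ are partners. Distinct $i$ have distinct partners, so $n'_m\ge n_m$. The counts agree for all larger sizes, so sparsity gives $n'_m=n_m$. This completes the induction.

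Give partners the same index. Intersecting the spans shows that $|\bigcap_{i\in I}V_i|=|\bigcap_{i\in I}V'_i|$ for all $I$. By inclusion–exclusion, the two graphs have equally many features with any prescribed set of children. Renumbering the features proves (a).

**Step 5: the affine relation.** By (a), each $\tilde f_l$ depends only on $\mathbf x_{V_l}$. For each $i$, equation (7) therefore takes the form

$$A'+B'\tilde f_i=w\big(A+F_i(f)f_i\big),\qquad A,A',B'\in\mathcal K_i.$$

By (8), $B'\neq0$. Hence $\tilde f_i=a_if_i+b_i$ with $a_i,b_i\in\mathcal K_i$ and $a_i\ne0$.

For $j\notin V_i$, differentiation gives $(\partial_ja_i)f_i+\partial_jb_i=0$. Both derivatives lie in $\mathcal K_i$, so both vanish by (8). Thus $a_i$ and $b_i$ depend only on $\mathbf x_{V_i}$. They then lie in $\mathcal K_l$ for $l\neq i$ as well, and so in $\mathcal K$. Applying (9) to $F'(a_1t_1+b_1,\dots,a_nt_n+b_n)-wF(t)$ proves (2). ∎

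### B.4 Proof of Theorem 2

**(a)** Differentiating the polynomial identity in (2) with respect to $t_i$ gives $a_iF'_i(at+b)=wF_i(t)$. Differentiating it with respect to $x_j$ and substituting gives

$$\sum_{i\in\mathrm{ch}(j)}\Big(\frac{\partial_ja_i}{a_i}\,t_i+\frac{\partial_jb_i}{a_i}\Big)F_i(t)=\frac{\partial_jw}{w}\,F(t).$$

Real polynomials that are linearly independent over $\mathbb R$ remain so over $\mathcal F$. By local rigidity all these coefficients vanish, so $a_i$, $b_i$ and $w$ are constants.

Assumption 4 for both models forces $\{b_i,a_i+b_i\}=\{0,1\}$. After relabeling, $\tilde f_i=f_i$ and $s'=ws$. Since $w$ is constant, the densities $p$ and $\tilde p$ are proportional, hence equal.

**(b)** By hypothesis, there is a feature $j$ with a nontrivial relation

$$\sum_{i\in\mathrm{ch}(j)}(\alpha_it_i+\beta_i)F_i=\lambda F.$$

Since $F\ne0$, some pair $(\alpha_i,\beta_i)$ is nonzero. Put $\alpha_i=\beta_i=0$ for $i\notin\mathrm{ch}(j)$. Let $\varphi_i^\theta$ be the flow of $\dot t=\alpha_it+\beta_i$. It is an invertible affine map for each $\theta$, and the relation integrates to

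$$F\big(\varphi_1^\theta(t_1),\dots,\varphi_n^\theta(t_n)\big)=e^{\lambda\theta}F(t). \tag{10}$$

Choose numbers $c_\nu\in[0,1]$, $\nu\in\mathbb N^{V_i}$, algebraically independent over $\mathbb Q$, and set

$$h_i=3^{-|V_i|}\sum_{\nu}\frac{c_\nu}{\nu!}\prod_{m\in V_i}(\sin x_m)^{\nu_m}.$$

This function is analytic and $|h_i|\le1$. Its Taylor coefficients at 0 are an invertible triangular transform of the $c_\nu$ with rational coefficients. By Lemma 3(a), it is free over $\mathbb R$.

Pick $j_i\in V_i$, with $j_i=j$ whenever $j\in V_i$. Let $\sigma_i=1/(1+e^{-x_{j_i}})$. The first model has standard Gaussian features, the identity decoder, and

$$f_i=\sigma_i+\tfrac12\sigma_i(1-\sigma_i)h_i.$$

With $\theta(x_j)=\epsilon e^{-x_j^2}$, the second model has the same graph, rule and decoder, and

$$f_i'=\varphi_i^{\theta(x_j)}(f_i),\qquad p'\propto p\,e^{-\lambda\theta(x_j)}.$$

We have $\min(f_i,1-f_i)\ge e^{-|x_{j_i}|}/4$. For $i\in\mathrm{ch}(j)$ we have $|f_i'-f_i|=O(\epsilon e^{-x_j^2})$, and otherwise $f_i'=f_i$. So all $f_i'$ take values in $(0,1)$ for small $\epsilon>0$. Letting $x_{j_i}\to\pm\infty$ gives Assumption 4. Assumption 3 follows from Lemma 3(b,c), and Assumption 2 holds because both densities are products. By (10), the training laws agree.

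Suppose the conditional distributions agreed up to relabeling. Take $i$ with $(\alpha_i,\beta_i)\ne0$, and divide the conditional densities at two combinations differing only in coordinate $i$. This gives

$$\frac{f_i'}{1-f_i'}=c\Big(\frac{f_l}{1-f_l}\Big)^{\pm1}$$

for some $l$ and some constant $c$. Each mechanism depends on all its parents, so $l=i$. Thus $f_i'=\mu(f_i)$ for a fixed Möbius map $\mu$.

For almost every $x_j$, the function $f_i$ takes an interval of values as its other parents vary. So $\varphi_i^{\theta(x_j)}=\mu$ for almost every $x_j$. This is impossible, because $\theta\mapsto\varphi_i^\theta$ is injective. ∎

### B.5 Proof of Corollary 1

Suppose $\sum_{i=1}^nc_i(t_i)F_i=\lambda F$ with each $c_i$ affine. We show that $\lambda$ and all $c_i$ vanish. Identify $\mathbf z$ with its set of ones. For both rules, $F_i(\mathbf z)=-1$ if flipping $z_i$ changes $s$, and $F_i(\mathbf z)=0$ otherwise. Evaluation at the empty set gives $\lambda=0$.

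(a) Sets $\mathbf z$ of size $m$ give $\sum_{i\notin\mathbf z}c_i(0)=0$. Sets of size $m+1$ give $\sum_{i\in\mathbf z}c_i(1)=0$. A vector whose sums vanish on all subsets of a fixed size between 1 and $n-1$ is zero. So $c_i(0)=c_i(1)=0$ for all $i$.

(b) Let $v$ have distinct neighbors $u$ and $u'$ in the conflict graph. They are not adjacent, and $v$ is their only common neighbor. Evaluation at $\{u,v,u'\}$ gives $c_v(1)=0$. Evaluation at an independent set shows that the values $c_i(0)$ sum to zero over its neighborhood. Adding these identities for $\{u\}$ and $\{u'\}$, and subtracting the one for $\{u,u'\}$, gives $c_v(0)=0$. ∎

### B.6 Proof of Theorem 3

If $w\equiv1$, integrating $\pi'p=\pi\tilde p$ gives $\pi=\pi'$ and $p=\tilde p$. We use this in both parts.

**(a)** Complement specifications in each model so that the missing combination is $\mathbf 1$. Then (2) reads

$$1-\prod_i(a_it_i+b_i)=w\Big(1-\prod_it_i\Big).$$

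Since $n\ge2$, the coefficient of $\prod_{l\ne i}t_l$ gives $b_i=0$. The constant term then gives $w=1$. In both models the missing combination has probability $1-\pi$ and, in the true coordinates, density $(p-\pi p^{\mathcal D})/(1-\pi)$.

**(b)** We may assume $n\ge4$. Call a real triple $(a,b,w)$, with $w$ and all $a_i$ nonzero, a *transformation of $s$* if $F'(at+b)=wF(t)$ for some deterministic $s'$. Call it *trivial* if each $(a_i,b_i)$ is $(1,0)$ or $(-1,1)$. In that case $w=1$, since $s\not\equiv 0$.

Suppose $s$ has only trivial transformations. Evaluating (2) on a dense open set of points $\mathbf x$ gives $a_i^2=1$, $2b_i=1-a_i$ and $w=1$ in the field $\mathcal F$. The competitor is then a relabeling. It remains to show that a uniformly random deterministic $s$ has a nontrivial transformation with probability $O(n^22^{-n/2})$.

*Most rules are regular.* Let $c$, $c_i$ and $c_{il}$ be the coefficients in $F$ of the product of all variables, of all but $t_i$, and of all but $t_i,t_l$. Put $e_{il}=cc_{il}-c_ic_l$. Call $s$ *regular* if $c$ and all $e_{il}$ are nonzero.

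Differentiate $F$ once in each variable other than $t_i,t_l$, and call the result $G(t_i,t_l)$. Expanding shows that

$$e_{il}=G(0,0)G(1,1)-G(0,1)G(1,0).$$

These four values are independent shifted $\mathrm{Bin}(2^{n-2},\frac12)$ variables, with atoms of size $O(2^{-n/2})$. Conditioning on all but $G(1,1)$, and treating the event $G(0,0)=0$ separately, gives $P(e_{il}=0)=O(2^{-n/2})$. The coefficient $c$ is a shifted $\mathrm{Bin}(2^n,\frac12)$ variable. So $s$ is regular with probability $1-O(n^22^{-n/2})$.

*Regular rules have few candidate transformations.* In the variables $u_i=t_i+c_i/c$,

$$F=c\Big(\prod_mu_m+\sum_{i<l}\frac{e_{il}}{c^2}\prod_{m\ne i,l}u_m+\text{terms of degree}<n-2\Big).$$

Let $(a,b,w)$ be a transformation. Comparing terms of degree $n$ gives $c'\prod_ia_i=wc$. So $c'\neq0$, and $F'(at+b)$ has the analogous expansion in $u_i'=a_it_i+b_i+c_i'/c'$. Degree $n-1$ gives $u_i'=a_iu_i$. Degree $n-2$ gives

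$$a_ia_l=\frac{e'_{il}/c'^2}{e_{il}/c^2}.$$

These products determine $a$ up to a common sign, and $a$ then determines $b$ and $w$. The $O(n^2)$ coefficients of $F$ and $F'$ used here are integers of absolute value at most $2^n$. So all transformations of all regular rules belong to one fixed list of size $2^{O(n^3)}$.

*Each nontrivial candidate rarely works.* Fix a nontrivial $(a,b,w)$. It is a transformation of $s$ only if the vector $w(T_1\otimes\cdots\otimes T_n)s$ has all entries in $\{0,1\}$. Here row $z\in\{0,1\}$ of $T_i$ is $(1-y,\,y)$ with $y=(z-b_i)/a_i$. Each $T_i$ is invertible. It is either a permutation matrix or has a row with two nonzero entries. Let $J\neq\emptyset$ index the matrices of the second kind.

Suppose $|J|\ge4$. The tensor product of such rows from four matrices is a vector $\rho$ with 16 nonzero entries. The vector $(\rho\otimes I)s$ has $L=2^{n-4}$ independent entries. By Erdős [18], a linear combination of 16 independent fair bits with nonzero coefficients takes any value with probability at most $\binom{16}{8}2^{-16}<1/4$. The remaining tensor factors are invertible, so at most $2^L$ values of this vector are allowed. The probability of success is at most $2^L4^{-L}=2^{-L}$.

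Suppose $|J|\le3$. Fixing the coordinates outside $J$ splits $s$ into at least $2^{n-3}$ independent blocks of at most 8 bits. The matrix $w\bigotimes_{i\in J}T_i$ must map each block to a 0/1 vector. It has a row with two nonzero entries, and these two numbers and their sum cannot all lie in $\{0,1\}$. So some value of a block fails, and the probability of success is at most $(1-2^{-8})^{2^{n-3}}$.

Both bounds are $e^{-\Omega(2^n)}$. A union bound over the list completes the proof. ∎

### B.7 Proof of Theorem 4

**(a)** The spaces $E_{j,b}$ and $\operatorname{span}\{1,f_i\}$ are unchanged by affine rescaling of the tables, so we may treat the entries as unconstrained. We use the fact that at most $q$ distinct monomials, evaluated at $q$ generic points, give linearly independent vectors.

Let $b$ and $b'$ differ in every coordinate. Since $|V_i|\ge2$, the vectors $f_i(\cdot,b)$ and $f_i(\cdot,b')$, $i\in\mathrm{ch}(j)$, consist of distinct table entries. After division by $p_j$, the spaces $E_{j,b}$ and $E_{j,b'}$ are spanned by monomials in these vectors. There are fewer than $2^{\Delta+1}\le q$ monomials in all, and only the constant one is common. So generically the two spaces intersect in $\mathbb Rp_j$. This proves the claim for (3).

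For (4), the tables $1$ and $f_i$ are solutions. Let $h$ be any solution, and fix $j\in V_i$ and $b$. Let $b'$ agree with $b$ on $V_i\setminus\{j\}$ and differ in every other coordinate. Each other child of $j$ has a parent outside $V_i$. So the only common monomials are $1$ and $f_i(\cdot,b)$, and $h(\cdot,b)=h(\cdot,b')$ lies in their span. Thus on every axis-parallel line $\ell$ of $[q]^{V_i}$ we have $h=\alpha_\ell f_i+\beta_\ell$.

In a two-dimensional slice, the cell where row $\ell$ meets column $\ell'$ gives

$$(\alpha_\ell-\alpha_{\ell'})f_i+(\beta_\ell-\beta_{\ell'})=0. \tag{11}$$

View the cells as the edges of the complete bipartite graph on rows and columns. Since $q\ge4$, the cells whose column index minus row index is 0 or 1 modulo $q$ form a Hamiltonian cycle. Those with difference 2 or 3 form a second one, edge-disjoint from the first.

If $f_i=0$ on the first cycle and $f_i=1$ on the second, then (11) forces $\beta_\ell$ and $\alpha_\ell+\beta_\ell$ to be constant. The generic rank of the system is at least its rank at this table. So generically all lines of a slice have the same coefficients. Any two intersecting lines lie in a common slice, and the grid is connected. Hence $h\in\operatorname{span}\{1,f_i\}$.

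**(b)** The features are independent, and only the children of $j$ read $X_j$. Hence

$$p^{\mathcal D}(x_j,b,\mathbf x_R)=\sum_{\mathbf z_{\mathrm{ch}(j)}}\Big[p_j(x_j)\prod_{i\in\mathrm{ch}(j)}P(z_i\mid x_j,b)\Big]\,T(\mathbf z_{\mathrm{ch}(j)},b,\mathbf x_R)$$

for a function $T$ that does not involve $x_j$. The column space of $M_{j,b,R}$ therefore lies in $E_{j,b}$, and equals it when the rank is $2^{|\mathrm{ch}(j)|}$.

Below, constants depend only on $q,K,\Delta,r$. Set $\eta=c_0\varepsilon\tau\gamma^3/d$ for a small constant $c_0$. The matrices have $O(d^{r+1})$ entries in total. By Hoeffding's inequality and a union bound, all are estimated within $\eta$ with probability at least $1-\delta$. We work on this event.

The matrix chosen in step 1 has true $2^{|\mathrm{ch}(j)|}$-th singular value at least $\tau-O(\eta)\ge\tau/2$. By Wedin's theorem [20], the leading singular subspace moves by at most a constant times the perturbation norm divided by this gap. So $\|\hat\Pi_{j,b}-\Pi_{j,b}\|=O(\eta/\tau)$.

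Suppose a matrix $A$ has a one-dimensional kernel and all other singular values at least $\gamma$. If $\|\hat A-A\|\le\zeta$, the least right singular vector $\hat u$ of $\hat A$ satisfies $\|A\hat u\|\le2\zeta$. So it lies within $2\zeta/\gamma$ of the kernel.

Apply this to (3). A positive unit vector has sum at least 1, so $\|\hat p_j-p_j\|=O(\eta/(\tau\gamma))$. Next apply it to (4), restricted to tables with sum 0. The maximum and minimum of a unit table with sum 0 differ by at least $q^{-K/2}$. So before rounding, $\hat f_i$ is within $O(\eta/(\tau\gamma^2))<\gamma/4$ of either $f_i$ or $1-f_i$.

Rounding therefore recovers exactly the entries equal to 0 or 1. After complementing, every factor in step 4 of the algorithm has the correct zeros and relative error $O(\eta/(\tau\gamma^3))=O(c_0\varepsilon/d)$. There are $d+n\le(1+\Delta)d$ factors. So the unnormalized probabilities have relative error $O(c_0\varepsilon)$, uniformly in $\mathbf x$ and $\mathbf z$. For small $c_0$, this gives the bound in total variation. The running time is dominated by forming the empirical matrices. ∎

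## C Discussion of Conditions and Assumptions

**Simple decoders.** Consider a finite composition of arithmetic operations and analytic functions of fewer than $k$ variables. By the chain rule, its derivatives of order at most $r$ are rational in the coordinates and in the derivatives of those functions, evaluated at their inputs. There are $O(r^{k-1})$ such generators, which gives the latent version of Assumption 2. Some restriction is needed, since an arbitrary decoder can produce a positive training density from a Gaussian with no selection at all.

**Indivisible mechanisms.** A centered Gaussian process with unit-scale squared-exponential kernel has the form $e^{-|x|^2/2}\sum_\alpha \xi_\alpha x^\alpha/\sqrt{\alpha!}$, with independent standard normal $\xi_\alpha$. Almost surely it is analytic and unbounded in both directions. Its Taylor coefficients up to any order have a joint density, and so do those of its logistic transform. They are thus almost surely algebraically independent over $\mathbb Q$, and Lemma 3 applies.

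If $e^{-(x_1-x_2)^2}$ were rational in univariate analytic functions, its sections at $x_2=c$ would lie in one finitely generated extension of $\mathbb R$, for all $c$ outside a discrete set. This is impossible, because the functions $e^{2cx_1}$ are algebraically independent for $\mathbb Q$-linearly independent values of $c$.

**Structure.** A specification on which $s$ does not depend has no effect on the data. If $n=2$ and $V_2\subseteq V_1$, the single specification $Z=S$ explains the data more sparsely. So neither of these parts of Assumption 1 can simply be removed.

**Visibility.** Start from any bounded-degree graph satisfying Assumption 1. Give each specification $i$ a rival $i^*$ with two new features, and discard an example if $Z_i=Z_{i^*}=1$ for some $i$. Only a fraction $(3/4)^{n/2}$ of the combinations is allowed. Use uniform features, and take the tables from a fixed finite generic list, with different tables for specifications that share a feature.

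For an original feature, let $R$ consist of the parents of its children's rivals. For a parent of $i^*$, let $R=V_i$. Integrating out any other rival $l^*$ leaves a factor $1-f_l\,\mathbb E[f_{l^*}]$, which is bounded away from zero. Only boundedly many of these factors involve the conditioned features. So each $M_{j,b,R}$ is one of finitely many matrices of rank $2^{|\mathrm{ch}(j)|}$, with its columns rescaled by factors bounded below. Both $\tau$ and $\gamma$ can therefore be taken independent of $d$.
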